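\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\charF}{\mathcal{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\pa}{\mathit{par}}
\newcommand{\supp}{\mathit{sup}}
\newcommand{\att}{\mathit{att}}
\newcommand{\md}{\mathit{min\_dec}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{translation}{Translation}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Polberg's Translation Theorems\\
for Abstract Dialectical Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
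Abstract dialectical frameworks (ADFs) can represent several other
generalizations of Dung's framework. Polberg showed this for three kinds of
finite structures: frameworks with sets of attacking arguments, strongly
consistent extended frameworks with collective defense attacks, and strongly
consistent frameworks with necessities. In each case the admissible, complete,
preferred, stable and grounded extensions are those of an associated ADF under
suitable semantics. The original proofs treat the three cases separately and
draw on earlier theory of ADFs. We give one short proof of all three theorems,
under the same assumptions and from the definitions alone. It rests on the
observation that the discarded sets, before and after translation, are
complements of closures under a single monotone operator.
\end{abstract}

\section{Introduction}

Much of the work on argumentation in AI starts from Dung's framework (AF)
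\cite{dung}, whose only relation is binary attack. Later formalisms add joint
attacks (SETAFs \cite{setaf}), attacks on attacks (EAFCs \cite{eaf,eafc}) or
necessary support (AFNs \cite{afn}). Abstract dialectical frameworks (ADFs)
\cite{adf} replace such relations by one acceptance condition per argument.
Polberg \cite{polberg} translated finite SETAFs, and finite strongly consistent
EAFCs and AFNs, into ADFs, and proved that the translations preserve
extensions \cite[Thms.~4.2, 4.4 and 4.7]{polberg}.

The EAFC theorem is the hardest of the three, since its two sides look very
different. An EAFC rejects an argument by exhibiting a possibly cyclic
reinstatement set, whereas an ADF rejects it when no evaluation of a certain
kind exists. The proof in \cite{polberg} connects them through an auxiliary
theorem, which describes the absence of a reinstatement set by sequences of
defense attacks. It also quotes earlier results on ADF ranges and models, a
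fundamental lemma, and an iterative construction of the acyclic grounded
extension. SETAFs and AFNs have their own chains of lemmas.

In this paper we prove all three theorems without these tools. We evaluate the
supporters and the attackers in an acceptance condition on two separate sets.
Fixing the second set leaves a monotone operator, and the ADF discarded sets
that we need are complements of closures under it. On the EAFC side, the
targets of a reinstatement set form the complement of a closed set, and the
complement of the closure carries a reinstatement set. So the two notions of
rejection agree. Operators of this type are standard in logic programming and
in the theory of ADFs \cite{dmt,strass}; our contribution is their use in
this proof.

Sec.~\ref{sec:frams} and \ref{sec:adf} give the definitions, and
Sec.~\ref{sec:polar} introduces the operator. Sec.~\ref{sec:trans} states the
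translation theorems, and Sec.~\ref{sec:concl} discusses related work. The
proofs, which rely on no outside results, are in Sec.~\ref{sec:proofs}.

\section{Argumentation Frameworks}
\label{sec:frams}

We use the definitions of \cite{polberg}. As there, all frameworks are finite.
Each formalism specifies which sets of arguments are \textbf{basic}, the
\textbf{discarded set} $X^+$ of a set $X$, and the set $\charF(X)$ of
arguments that $X$ \textbf{defends}. The semantics are built from these three
ingredients.

\begin{definition}
\label{def:sem}
A basic set $X\subseteq A$ is \textbf{admissible} iff $X\subseteq\charF(X)$,
\textbf{complete} iff $X=\charF(X)$, and \textbf{stable} iff
$X^+=A\setminus X$. The \textbf{preferred} extensions are the
$\subseteq$--maximal admissible sets. The \textbf{grounded} extension of a
SETAF or an AFN is the least fixed point of $\charF$. That of an EAFC is
$\bigcup_{i\geq0}\charF^i(\emptyset)$.
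\end{definition}

\subsection{Dung's Framework and Sets of Attacking Arguments}

\begin{definition}
A \textbf{SETAF} is a pair $(A,R)$ with
$R\subseteq(2^A\setminus\{\emptyset\})\times A$. For $X\subseteq A$:
\begin{itemize}
\item $X^+=\{a\mid (B,a)\in R$ for some $B\subseteq X\}$;
\item $X$ defends $a$ iff every $B$ with $(B,a)\in R$ meets $X^+$;
\item $X$ is basic, or \textbf{conflict--free}, iff $X\cap X^+=\emptyset$.
\end{itemize}
An \textbf{AF} is a SETAF whose attacking sets are singletons.
\end{definition}

\subsection{Extended Argumentation Framework with Collective Attacks}

\begin{definition}
An \textbf{EAFC} is a triple $(A,R,D)$ with attacks $R\subseteq A\times A$ and
defense attacks $D\subseteq(2^A\setminus\{\emptyset\})\times R$. For
$X\subseteq A$:
\begin{itemize}
\item $x$ \textbf{defeats}$_X$ $y$ iff $(x,y)\in R$ and no $B\subseteq X$ has
$(B,(x,y))\in D$;\footnote{The definition in \cite{polberg} has $A$ in place of
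$X$ here. This is a misprint: the examples, the translation and the proofs
there all use $X$.}
\item a \textbf{reinstatement set} on $X$ is a set $T$ of pairs $(x,y)$, each
with $x\in X$ and $x$ defeating$_X$ $y$, such that whenever $(x,y)\in T$ and
$(B,(x,y))\in D$, the set $B$ contains a \textbf{target} of $T$, that is, the
second component of a pair in $T$;
\item $X^+$ consists of the targets of all reinstatement sets on $X$;
\item $X$ defends $a$ iff every argument that defeats$_X$ $a$ is in $X^+$;
\item $X$ is basic, or \textbf{conflict--free}, iff no member of $X$
defeats$_X$ a member of $X$.
\end{itemize}
The EAFC is \textbf{strongly consistent} iff, whenever $(B,(x,y))\in D$, no
member of $B$ attacks $y$. It is \textbf{bounded hierarchical} iff $A$ can be
partitioned into levels $A_1,\dots,A_n$ so that every attack lies within one
level and every set defense attacking it lies in the next level.
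\end{definition}

\subsection{Argumentation Framework with Necessities}

\begin{definition}
An \textbf{AFN} is a triple $(A,R,N)$ with attacks $R\subseteq A\times A$ and
necessities $N\subseteq(2^A\setminus\{\emptyset\})\times A$. A sequence
$(a_0,\dots,a_n)$ is \textbf{powerful} iff, for all $i\geq0$, every $B$ with
$(B,a_i)\in N$ meets $\{a_0,\dots,a_{i-1}\}$. For $X\subseteq A$:
\begin{itemize}
\item $X$ is \textbf{coherent} iff each of its members ends a powerful
sequence of elements of $X$;
\item $a\in X^+$ iff every coherent set containing $a$ has a member attacked
by a member of $X$;
\item $X$ defends $a$ iff $X\cup\{a\}$ is coherent and all attackers of $a$
are in $X^+$;
\item $X$ is basic, or \textbf{strongly coherent}, iff it is coherent and no
member of $X$ attacks a member of $X$.
\end{itemize}
The AFN is \textbf{strongly consistent} iff, whenever $(B,a)\in N$, no member
of $B$ attacks $a$.
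\end{definition}

\section{Abstract Dialectical Frameworks}
\label{sec:adf}

We work with the extension--based semantics of ADFs \cite{extadf}, in the form
given in \cite{polberg}.

\begin{definition}
An \textbf{ADF} is a triple $(A,L,C)$, where $L\subseteq A\times A$ and $C$
assigns to each $a\in A$ a condition $C_a:2^{\pa(a)}\to\{in,out\}$ on its
parents $\pa(a)=\{b\mid(b,a)\in L\}$.

An \textbf{interpretation} $v$ is a pair of disjoint sets
$v^\tvt,v^\tvf\subseteq A$. An argument $a$ is \textbf{decisively in} w.r.t.\
$v$ iff $C_a(Y\cap\pa(a))=in$ for all $Y$ with
$v^\tvt\subseteq Y\subseteq A\setminus v^\tvf$. The interpretations with this
property that are minimal under componentwise inclusion form the set
$\md(in,a)$.
\end{definition}

\begin{definition}
\label{def:eval}
Let $F\subseteq S\subseteq A$, and let $(a_0,\dots,a_n)$ be a possibly empty
sequence of distinct elements of $S\setminus F$. Suppose that
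$v_a\in\md(in,a)$ is chosen for each $a\in F\cup\{a_0,\dots,a_n\}$, and let $B$
be the union of the sets $v_a^\tvf$. Then $(F,(a_0,\dots,a_n),B)$ is a
(partially acyclic) \textbf{evaluation} on $S$ for $x$ if:
\begin{itemize}
\item[(i)] $x=a_n$, or the sequence is empty and $x\in F$;
\item[(ii)] $v_{a_i}^\tvt\subseteq F\cup\{a_0,\dots,a_{i-1}\}$ for all $i$;
\item[(iii)] $v_a^\tvt\subseteq F$ for all $a\in F$;
\item[(iv)] every $a\in F$ lies in $v_b^\tvt$ for some $b\in F$.
\end{itemize}
The evaluation is \textbf{acyclic} iff $F=\emptyset$, and
\textbf{$X$--unblocked} iff $B\cap X=\emptyset$. If $S$ is not mentioned,
then $S=A$.
\end{definition}

In \cite{polberg} the $v_a$ are taken from a maximally sound pd--function on
$S$. This is a choice $a\mapsto v_a$ on a subset of $S$ containing all the sets
$v_a^\tvt$, which has no proper extension with the same property. By (ii),
(iii) and finiteness, the choice above extends to such a function, so both
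formulations give the same evaluations.

\begin{definition}
Let $X\subseteq A$. An argument belongs to the
\begin{itemize}
\item \textbf{standard discarded set} $X^{s+}$ iff it has no $X$--unblocked
evaluation;
\item \textbf{partially acyclic discarded set} $X^{p+}$ iff it has no
$X$--unblocked evaluation with $F\subseteq X$;
\item \textbf{acyclic discarded set} $X^{a+}$ iff it has no $X$--unblocked
acyclic evaluation.
\end{itemize}
Each of these sets $U$ gives a \textbf{range} of the same name, namely the
interpretation with $v^\tvt=X$ and $v^\tvf=U\setminus X$.

The set $X$ is \textbf{conflict--free} iff $C_a(X\cap\pa(a))=in$ for all
$a\in X$. It is \textbf{pd--acyclic conflict--free} iff every $a\in X$ has an
$X$--unblocked acyclic evaluation on $X$.
\end{definition}

A family of semantics pairs a kind of conflict--freeness with a range:
\begin{center}
\begin{tabular}{l|ccc}
 & standard & partially acyclic & acyclic\\ \hline
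conflict--free & cc & ca$_2$ & ca$_1$\\
pd--acyclic conflict--free & ac & & aa
\end{tabular}
\end{center}
The ac and ca$_1$ families appear in \cite{polberg} only by name. They matter
only for SETAFs, where all entries of the table will coincide.

\begin{definition}
\label{def:adfsem}
In a given family, a set $X$ with the required kind of conflict--freeness is
\textbf{admissible} iff all its members are decisively in w.r.t.\ its range,
and \textbf{complete} iff exactly its members are. The \textbf{preferred}
extensions are the $\subseteq$--maximal admissible sets.

The least cc--complete extension is called \textbf{grounded} and the least
aa--complete one \textbf{acyclic grounded}. A set $X$ is a \textbf{model} iff
$X=\{a\mid C_a(X\cap\pa(a))=in\}$. It is \textbf{stable} iff it is pd--acyclic
conflict--free and $X^{a+}=A\setminus X$.
\end{definition}

Finally, an ADF is \textbf{bipolar} (a BADF) iff each condition is monotone or
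antitone in each parent, where $out<in$. It is an \textbf{AADF$^+$} iff all its
evaluations are acyclic.

\subsection{Separating Support from Attack}
\label{sec:polar}

The next definition isolates the one feature of the translations that we use.
The statement $a\in\Gamma(P,Q)$ can be read as ``the condition of $a$ holds when
its supporters are looked up in $P$ and its attackers in $Q$''.

\begin{definition}
A \textbf{polar operator} for an ADF is a map $\Gamma:2^A\times2^A\to2^A$,
together with a division of each $\pa(a)$ into disjoint sets $\supp(a)$ and
$\att(a)$, such that:
\begin{itemize}
\item[(P1)] $a\in\Gamma(Y,Y)$ iff $C_a(Y\cap\pa(a))=in$;
\item[(P2)] if $P\subseteq P'$ and $Q\supseteq Q'$, then
$\Gamma(P,Q)\subseteq\Gamma(P',Q')$;
\item[(P3)] whether $a\in\Gamma(P,Q)$ depends only on $P\cap\supp(a)$ and
$Q\cap\att(a)$.
\end{itemize}
A set $Y$ is \textbf{$X$--closed} iff $\Gamma(Y,X)\subseteq Y$. An
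\textbf{$X$--derivation} from $Z$ is a possibly empty sequence
$(a_0,\dots,a_n)$ with $a_i\in\Gamma(Z\cup\{a_0,\dots,a_{i-1}\},X)$ for all
$i$. The \textbf{closure} $\cl_X(Z)$ consists of $Z$ and the entries of all
$X$--derivations from $Z$.
\end{definition}

The closure $\cl_X(Z)$ is the least $X$--closed superset of $Z$. Indeed, by
(P2) and induction along derivations, every $X$--closed superset of $Z$
contains $\cl_X(Z)$. Conversely, take a longest $X$--derivation from $Z$ whose
entries are distinct and outside $Z$. Together with $Z$ its entries form an
$X$--closed set, so it lists all of $\cl_X(Z)\setminus Z$.

By (P1), $X$ is conflict--free iff $X\subseteq\Gamma(X,X)$, and a model iff
$X=\Gamma(X,X)$. The other ADF notions have similar descriptions.

\begin{restatable}{lemma}{lemdec}
\label{lem:dec}
In an ADF with a polar operator $\Gamma$:
\begin{enumerate}
\item $a$ is decisively in w.r.t.\ $v$ iff
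$a\in\Gamma(v^\tvt,A\setminus v^\tvf)$;
\item $a\in\Gamma(P,X)$ iff some $v\in\md(in,a)$ has $v^\tvt\subseteq P$ and
$v^\tvf\cap X=\emptyset$.
\end{enumerate}
\end{restatable}

\begin{restatable}{lemma}{lemdisc}
\label{lem:disc}
In an ADF with a polar operator, let $X\subseteq A$. Then:
\begin{enumerate}
\item $X$ is pd--acyclic conflict--free iff it is the set of entries of an
$X$--derivation from $\emptyset$, and in that case $X$ is conflict--free and
$\cl_X(X)=\cl_X(\emptyset)$;
\item $A\setminus X^{a+}=\cl_X(\emptyset)$;
\item if $X$ is conflict--free, then $A\setminus X^{p+}=\cl_X(X)$.
\end{enumerate}
\end{restatable}

Let us write $W(X)=\Gamma(X,\cl_X(\emptyset))$.

\begin{restatable}{corollary}{corrange}
\label{cor:range}
In an ADF with a polar operator $\Gamma$, the set of arguments that are
decisively in w.r.t.
\begin{enumerate}
\item the acyclic range of a pd--acyclic conflict--free set $X$ is $W(X)$;
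\item the partially acyclic range of a conflict--free set $X$ is
$\Gamma(X,\cl_X(X))$.
\end{enumerate}
\end{restatable}

\begin{restatable}{lemma}{lemgrd}
\label{lem:grd}
In an ADF with a polar operator, the sets $G_i=W^i(\emptyset)$ are pd--acyclic
conflict--free and increase to the least fixed point $G$ of $W$. The set $G$
is the acyclic grounded extension.
\end{restatable}

\begin{restatable}{proposition}{propclass}
\label{prop:class}
An ADF with a polar operator is a BADF. If the relation
$\{(a,b)\mid a\in\supp(b)\}$ has no cycles, it is also an AADF$^+$.
\end{restatable}

\section{Translations}
\label{sec:trans}

We describe each translation of \cite{polberg} by giving $\supp$, $\att$ and
$\Gamma$. The corresponding ADF has the same arguments as the source framework
and parents $\pa(a)=\supp(a)\cup\att(a)$. For $Y\subseteq\pa(a)$ it has
$C_a(Y)=in$ iff $a\in\Gamma(Y,Y)$, which is the functional form of the
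condition in \cite{polberg}. We also display the propositional form.

In each case (P2) and (P3) can be read off the formula for $\Gamma$, and (P1)
follows from (P3). Thus $\Gamma$ is a polar operator as soon as $\supp(a)$ and
$\att(a)$ are disjoint for all $a$. This is trivial for SETAFs. For EAFCs and
AFNs it is exactly strong consistency, which we use for nothing else.

\subsection{Translating SETAFs and AFs into ADFs}

For AFs the following translation goes back to \cite{revisited}.

\begin{translation}
For a SETAF $(A,R)$, let $\supp(a)=\emptyset$, let $\att(a)$ be the union of
the sets attacking $a$, and put
\[
\Gamma(P,Q)=A\setminus Q^+,\qquad
C_a=\bigwedge_{(B,a)\in R}\ \bigvee_{b\in B}\neg b .
\]
\end{translation}

By Prop.~\ref{prop:class}, the result is a BADF and an AADF$^+$.

\begin{restatable}{theorem}{thmsetaf}
\label{thm:setaf}
Let $SF$ be a finite SETAF or AF and $DF$ its ADF. The conflict--free sets of
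$SF$ coincide with the conflict--free sets of $DF$, and with the pd--acyclic
conflict--free ones. The admissible, complete and preferred extensions of $SF$
are those of $DF$ in each family. The stable extensions of $SF$ coincide with
the models of $DF$, and with its stable extensions. The grounded extension of
$SF$ is both grounded and acyclic grounded in $DF$.
\end{restatable}

\subsection{Translating EAFCs into ADFs}

Here an argument supports $a$ when it helps to override an attack on $a$.

\begin{translation}
For a strongly consistent EAFC $(A,R,D)$, let $\att(a)$ be the set of attackers
of $a$, let $\supp(a)$ be the union of the sets that defense attack some attack
on $a$, and put
\begin{gather*}
\Gamma(P,Q)=\{a\mid\text{no member of $Q$ defeats$_P$ $a$}\},\\
C_a=\bigwedge_{(b,a)\in R}\Bigl(\neg b\lor
\bigvee_{(B,(b,a))\in D}\ \bigwedge_{c\in B}c\Bigr).
\end{gather*}
\end{translation}

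By Prop.~\ref{prop:class}, the result is a BADF. If the EAFC is bounded
hierarchical, then $\supp(a)$ lies one level above $a$, and the result is an
AADF$^+$ as well.

\begin{restatable}{theorem}{thmeafc}
\label{thm:eafc}
Let $EFC$ be a finite, strongly consistent EAFC and $DF$ its ADF. The two
frameworks have the same conflict--free sets. The admissible, complete and
preferred extensions of $EFC$ are, respectively, the ca$_2$--admissible,
ca$_2$--complete and ca$_2$--preferred extensions of $DF$. The stable
extensions of $EFC$ are the models of $DF$. The grounded extension of $EFC$ is
the acyclic grounded extension of $DF$.
\end{restatable}

The main step of the proof is the identity $X^+=A\setminus\cl_X(X)$ for
conflict--free $X$.

\begin{example}
Take the EAFC of \cite[Ex.~2]{polberg}, which comes from \cite{eaf}. Its
attacks are $(a,b)$, $(d,c)$, $(b,e)$, $(e,f)$, $(f,g)$, and its defense
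attacks are $(\{b\},(d,c))$ and $(\{c\},(a,b))$. Let $X=\{a,d\}$. In an
$X$--derivation from $X$, each of $b$ and $c$ would have to precede the other,
so $\cl_X(X)=\{a,d,e,f,g\}$. The complement $\{b,c\}$ is the set of targets of
the cyclic reinstatement set $\{(a,b),(d,c)\}$. The sets $G_i$ are $\emptyset$,
$\{a,d\}$, $\{a,d,e\}$ and finally the grounded extension $\{a,d,e,g\}$.
\end{example}

\subsection{Translating AFNs into ADFs}

\begin{translation}
For a strongly consistent AFN $(A,R,N)$, let $\att(a)$ be the set of attackers
of $a$, let $\supp(a)$ be the union of the sets $B$ with $(B,a)\in N$, and put
\begin{gather*}
\Gamma(P,Q)=\{a\mid Q\cap\att(a)=\emptyset
\text{ and $P$ meets every $B$ with $(B,a)\in N$}\},\\
C_a=\bigwedge_{(b,a)\in R}\neg b\ \land
\bigwedge_{(B,a)\in N}\ \bigvee_{c\in B}c .
\end{gather*}
\end{translation}

Once more, Prop.~\ref{prop:class} shows that the result is a BADF.

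\begin{restatable}{theorem}{thmafn}
\label{thm:afn}
Let $FN$ be a finite, strongly consistent AFN and $DF$ its ADF. The strongly
coherent sets of $FN$ are the pd--acyclic conflict--free sets of $DF$. The
admissible, complete and preferred extensions of $FN$ are, respectively, the
aa--admissible, aa--complete and aa--preferred extensions of $DF$. The two
frameworks have the same stable extensions. The grounded extension of $FN$ is
the acyclic grounded extension of $DF$.
\end{restatable}

\section{Conclusions}
\label{sec:concl}

We have derived the translation theorems of \cite{polberg} from three lemmas
about one operator. The proof also explains why EAFCs and AFNs lead to
different families of ADF semantics. The arguments that a basic set $X$ fails
to discard form the closure of $X$ in the first case, and the closure of
$\emptyset$ in the second. We have kept the original assumptions of finiteness
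and, for EAFCs and AFNs, strong consistency. Examples in \cite{polberg} show
that these translations can fail without the latter. A broader study of
translations into ADFs can be found in \cite{thesis}.

Our ingredients have well--known sources. Operators that are monotone in one
argument and antitone in the other come from approximation fixpoint theory
\cite{dmt}, which Strass \cite{strass} applied to ADFs.
Lemma~\ref{lem:dec}(1) is the familiar fact that a bipolar condition can be
tested on a single worst completion \cite{complexity}; see also \cite{kleene}.
The map $X\mapsto\cl_X(\emptyset)$ is the analogue of the Gelfond--Lifschitz
operator \cite{gl}. Complements of closed sets play the role of unfounded sets,
and Lemma~\ref{lem:grd} adapts the construction of the well--founded model
\cite{wfs}.

The closest earlier work on the EAFC side is algorithmic. For extended
frameworks, Dunne, Modgil and Bench-Capon \cite{dunne} find reinstatement sets
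by repeatedly deleting unprotected defeats, and Dvo\v{r}\'ak et al.\
\cite{dglw} express acceptance through a single maximal reinstatement set. Our
identity $X^+=A\setminus\cl_X(X)$ is that idea, stated for arguments instead of
defeats and in complemented form. A labeling--based counterpart of
Thm.~\ref{thm:setaf} is given in \cite{dkw}. Alfano et al.\ \cite{alfano} treat
several frameworks with acyclic support or recursive attacks uniformly by means
of logic programs.

\section{Proof Appendix}
\label{sec:proofs}

\subsection{Background Appendix}

\lemdec*

\begin{proof}
(1) By (P1), $a$ is decisively in iff $a\in\Gamma(Y,Y)$ whenever
$v^\tvt\subseteq Y\subseteq A\setminus v^\tvf$. By (P2), this holds if
$a\in\Gamma(v^\tvt,A\setminus v^\tvf)$. For the converse, take
$Y=v^\tvt\cup(\att(a)\setminus v^\tvf)$. This set agrees with
$A\setminus v^\tvf$ on $\att(a)$. Since $\supp(a)$ and $\att(a)$ are disjoint,
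it agrees with $v^\tvt$ on $\supp(a)$. Now apply (P3).

(2) If such a $v$ exists, then $a\in\Gamma(P,X)$ by (1) and (P2). Conversely,
let $a\in\Gamma(P,X)$, and put $w^\tvt=P\cap\supp(a)$ and
$w^\tvf=\att(a)\setminus X$. These sets are disjoint, and $a$ is decisively in
w.r.t.\ $w$ by (1) and (P3). Take any $v\in\md(in,a)$ contained in $w$.
\end{proof}

\lemdisc*

\begin{proof}
(1) and (2). By Lemma~\ref{lem:dec}(2), the sequences of $X$--unblocked acyclic
evaluations are exactly the nonempty $X$--derivations from $\emptyset$ with
distinct entries. Taking prefixes, concatenating, and deleting later copies of
an entry all preserve $X$--derivations from $\emptyset$. This gives (2) and the
equivalence in (1). If $X$ is the set of entries of such a derivation, then
$X\subseteq\Gamma(X,X)$ by (P2). Also $X\subseteq\cl_X(\emptyset)$, so
$\cl_X(X)=\cl_X(\emptyset)$.

(3) By Lemma~\ref{lem:dec}(2), the sequence of an $X$--unblocked evaluation
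with $F\subseteq X$ is an $X$--derivation from $X$. Hence
$A\setminus X^{p+}\subseteq\cl_X(X)$.

For the converse, put $F=X$ and list $\cl_X(X)\setminus X$ as an
$X$--derivation from $X$ with distinct entries. As $X\subseteq\Gamma(X,X)$,
Lemma~\ref{lem:dec}(2) supplies $v_a\in\md(in,a)$ for all $a\in\cl_X(X)$ such
that $v_a^\tvf\cap X=\emptyset$ and conditions (ii) and (iii) of
Def.~\ref{def:eval} hold. While some $a\in F$ violates (iv), move it from $F$
to the front of the sequence. This preserves (ii) and (iii), because $a$ lies
in no $v_b^\tvt$ with $b\in F$, including $b=a$. As $F$ shrinks, (iv)
eventually holds. Given $x\in\cl_X(X)$, drop the sequence if $x\in F$, and
otherwise cut it after $x$. The result is an $X$--unblocked evaluation for $x$
with $F\subseteq X$.
\end{proof}

\corrange*

\begin{proof}
By Lemma~\ref{lem:disc}, in both cases the discarded set is the complement of
the relevant closure, and this closure contains $X$. So the range $v$ has
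$v^\tvt=X$, and $A\setminus v^\tvf$ is the closure. Apply
Lemma~\ref{lem:dec}(1).
\end{proof}

\lemgrd*

\begin{proof}
By (P2), $\cl_X(\emptyset)$ shrinks as $X$ grows, so $W$ is monotone. The sets
$G_i$ therefore increase, and reach the least fixed point $G$ after finitely
many steps.

Put $K_i=\cl_{G_i}(\emptyset)$. We show $G_i\subseteq K_j$ for all $i,j$, by
induction on $i+j$. This is clear for $G_0=\emptyset$. For the pair $(i+1,j)$,
the induction hypothesis gives $G_i\subseteq K_j$ and $G_j\subseteq K_i$, so
\[
G_{i+1}=\Gamma(G_i,K_i)\subseteq\Gamma(G_i,G_j)\subseteq\Gamma(K_j,G_j)
\subseteq K_j .
\]
In particular, $G_{i+1}\subseteq\Gamma(G_i,G_j)$ for all $i,j$. Listing
$G_1,G_2,\dots,G_j$ one after another thus gives a $G_j$--derivation from
$\emptyset$, and $G_j$ is pd--acyclic conflict--free by
Lemma~\ref{lem:disc}(1).

By Cor.~\ref{cor:range}(1), the aa--complete extensions are the pd--acyclic
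conflict--free fixed points of $W$. Hence $G$ is the least of them.
\end{proof}

\propclass*

\begin{proof}
By (P1)--(P3), $C_a$ is monotone in the members of $\supp(a)$ and antitone in
those of $\att(a)$. By Lemma~\ref{lem:dec}(1), (P3) and minimality, every
$v\in\md(in,b)$ has $v^\tvt\subseteq\supp(b)$. By (iv), each member of the set
$F$ of an evaluation therefore lies in $\supp(b)$ for some $b\in F$. A nonempty
$F$ would thus contain a cycle.
\end{proof}

\subsection{Translation Appendix}

Def.~\ref{def:sem} and \ref{def:adfsem} build admissible, complete and
preferred extensions in the same way. For these three semantics it is thus
enough to check two things: the basic sets are the (pd--acyclic) conflict--free
sets of the ADF, and on them $\charF$ agrees with the relevant map from
Cor.~\ref{cor:range}.

\subsubsection{Translations for SETAFs}

\thmsetaf*

\begin{proof}
We have $\Gamma(P,X)=A\setminus X^+$ for every $P$. Hence $X$ is conflict--free
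in $SF$ iff it is conflict--free in $DF$, and stable in $SF$ iff it is a model.
Moreover, the $X$--derivations are just the sequences of elements of
$A\setminus X^+$. By Lemma~\ref{lem:disc}, the two kinds of conflict--freeness
agree and $X^{a+}=X^+$. The stable extensions of $SF$ and $DF$ therefore agree.

All evaluations are acyclic by Prop.~\ref{prop:class}, so
$X^{s+}=X^{p+}=X^{a+}$ and all families coincide with aa. Finally, $X$ defends
$a$ iff no set attacking $a$ is contained in $A\setminus X^+$. Thus
$\charF(X)=\Gamma(X,A\setminus X^+)=W(X)$ for every $X$. The remaining claims
follow from Cor.~\ref{cor:range}(1) and Lemma~\ref{lem:grd}.
\end{proof}

\subsubsection{Translations for EAFCs}

\thmeafc*

\begin{proof}
In both frameworks, conflict--freeness of $X$ means $X\subseteq\Gamma(X,X)$.
We claim that for such $X$
\begin{equation}
\label{eq:key}
X^+=A\setminus\cl_X(X).
\end{equation}
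By the definition of $\Gamma$, a set $Y$ is $X$--closed iff every argument
outside $Y$ is defeated$_Y$ by a member of $X$.

Let $T$ be a reinstatement set on $X$, and let $Y$ be the set of arguments that
are not targets of $T$. Then $X\subseteq Y$, as $X$ is conflict--free. A set
that defense attacks a pair in $T$ contains a target, so it is not a subset of
$Y$. Every pair in $T$ is therefore a defeat$_Y$, and $Y$ is $X$--closed. Hence
$\cl_X(X)\subseteq Y$, that is, no target of $T$ lies in $\cl_X(X)$.

Conversely, let $Y=\cl_X(X)$, and let $T$ consist of all pairs $(x,y)$ such
that $x\in X$ and $x$ defeats$_Y$ $y$. These pairs are defeats$_X$, since
$X\subseteq Y$. Every argument outside $Y$ is a target of $T$, since $Y$ is
$X$--closed. A set that defense attacks a pair in $T$ is not a subset of $Y$,
so it contains a target. Hence $T$ is a reinstatement set and
$A\setminus Y\subseteq X^+$. This proves \eqref{eq:key}.

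Now $X$ defends $a$ iff no member of $A\setminus X^+$ defeats$_X$ $a$. So for
conflict--free $X$,
\begin{equation}
\label{eq:def}
\charF(X)=\Gamma(X,\cl_X(X)).
\end{equation}
With Cor.~\ref{cor:range}(2), this settles the admissible, complete and
preferred semantics.

By \eqref{eq:key}, a conflict--free set $X$ is stable iff $\cl_X(X)=X$, that
is, iff $\Gamma(X,X)\subseteq X$. The stable extensions are thus the solutions
of $X=\Gamma(X,X)$, which are the models.

Each set $G_i$ of Lemma~\ref{lem:grd} is pd--acyclic conflict--free. So
Lemma~\ref{lem:disc}(1) and \eqref{eq:def} give $\charF(G_i)=W(G_i)=G_{i+1}$.
Hence $\bigcup_i\charF^i(\emptyset)=G$, the acyclic grounded extension.
\end{proof}

\subsubsection{Translations for AFNs}

\thmafn*

\begin{proof}
Prefixes and concatenations of powerful sequences are powerful. So a set is
coherent iff it is the set of entries of a possibly empty powerful sequence.
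By the definition of $\Gamma$, the $X$--derivations from $\emptyset$ are the
powerful sequences with no entry attacked by a member of $X$.
Lemma~\ref{lem:disc} now shows that strong coherence is pd--acyclic
conflict--freeness, and that $X^+=A\setminus\cl_X(\emptyset)=X^{a+}$. This
settles the stable semantics.

Let $X$ be coherent. Then $X\cup\{a\}$ is coherent iff $X$ meets every $B$ with
$(B,a)\in N$. For ``if'', append $a$ to a powerful sequence listing $X$. For
``only if'', consider the first occurrence of $a$ in a powerful sequence
listing $X\cup\{a\}$. Consequently
$\charF(X)=\Gamma(X,A\setminus X^+)=W(X)$ for coherent $X$. With
Cor.~\ref{cor:range}(1), this settles the admissible, complete and preferred
semantics.

The set $G$ of Lemma~\ref{lem:grd} is coherent, so $\charF(G)=W(G)=G$. Any
fixed point of $\charF$ is coherent, because it is empty or defends one of its
own members. It is therefore a fixed point of $W$ and contains $G$. Hence the
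acyclic grounded extension $G$ is the grounded extension of $FN$.
\end{proof}

\end{document}
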